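# Computing Divergences and Entropy Rates of Hidden Markov Models in Time Polynomial in the Number of Digits

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how the cost of comparing two hidden Markov models (HMMs) depends on their number $S$ of hidden states. For the Kullback–Leibler, Hellinger, $\chi^2$, Jensen–Shannon and other analytic $f$-divergences, we give a deterministic algorithm with relative error $2^{-m}$ and running time $(N+m)^{O(S)}$, where $N$ is the input length. Within the same time bound we compute the entropy rate of every stationary HMM to $m$ binary digits, with no positivity or mixing assumption. Under the Exponential Time Hypothesis, the exponent must be linear in $S$ for both problems. For divergences, this holds even for mixtures of binary product distributions and approximation factor $2^{\sqrt N}$. The algorithms rest on the fact that nonnegative matrices preserve relative neighborhoods of complex vectors. Value functions of the unnormalized belief therefore have accurate local polynomial expansions even when the filter never forgets its past.

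## 1 Introduction

HMMs and mixtures of product distributions are basic models of data with latent structure. Comparing two of them is a routine task in speech recognition and density estimation [15, 19]. The Kullback–Leibler (KL) divergence is the excess log-loss of predicting with the wrong model, and the Hellinger divergence determines how many samples distinguish two models. The entropy rate is the best long-run log-loss of any predictor.

Recent work seeks approximation schemes with *relative* error for such quantities, starting with total variation (TV) between product distributions [3, 11, 12]. Bhattacharyya et al. [3, Section 6] ask which other models and notions of distance admit such schemes. To our knowledge, none was known for KL or Hellinger divergence between HMMs, even with a constant number of states. Evaluating the entropy rate is a much older problem, going back to Blackwell [7], and the known general high-precision methods need a contracting filter. These two gaps lead to one question:

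**Can divergences and entropy rates of arbitrary hidden Markov models be computed to high precision in polynomial time, and what is the price of each hidden state?**

There are two obstacles. First, a divergence is a sum of exponentially many terms and may be exponentially small, so sampling gives no relative guarantee. Second, the filter may forget its initial condition exponentially slowly, or never. A numerical scheme for the entropy rate must then remain stable over exponentially many steps, which high-order interpolation does not guarantee.

We handle the first obstacle by storing a Taylor polynomial for each cell of a logarithmic grid of unnormalized beliefs. We handle the second by finding all the polynomials at once with a linear program. Complex analysis shows that the program is feasible, and a probabilistic argument shows that every feasible solution is accurate.

We make four contributions.

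- *Divergences.* For every fixed $S$, analytic $f$-divergences can be approximated to relative error $\epsilon$ in deterministic time polynomial in $N$ and $\log(1/\epsilon)$.
- *Rates.* For every fixed $S$, the entropy rate of a stationary HMM can be computed in time polynomial in $N$ and the number of digits. So can its KL rate against an HMM with positive initial and transition probabilities.
- *Optimality.* Under the Exponential Time Hypothesis (ETH), the exponent $O(S)$ is optimal up to a constant factor in both results.
- *Smoothness.* If $f$ has a jump in any derivative at a rational point, high-precision computation is #P-hard already for $S=2$.

## 2 Related Work

**Distances between succinct distributions.** Exact TV between product distributions is #P-complete [3], and a related hardness result holds for optimal privacy composition [23]. Randomized and deterministic relative approximation schemes exist for product distributions [11, 12], and the latter also covers fully observed Markov chains. For mixtures of products, equivalence is decidable in polynomial time [4], and TV has a randomized scheme when the number of components is fixed [10]. Statistical similarity is treated in [5], and $f$-divergences between Ising models in [9]. These schemes run in time polynomial in $1/\epsilon$.

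**Probabilistic automata.** Relative entropy is efficiently computable for unambiguous automata and PSPACE-hard in general [8]. Kiefer [21] proves hardness results for TV between HMMs. These lower bounds let the number of states grow, so they do not address fixed $S$.

**Entropy rates.** Blackwell [7] expressed the rate as an integral over beliefs. Birch [6] gave bounds that converge exponentially in the word length under positivity, and Luo and Guo [22] discretized the filter of a binary chain. The rate is also a Lyapunov exponent [17], and such exponents are hard to approximate in unbounded dimension [28].

For fixed positive matrices, Pollicott's method [24] converges superexponentially in the word length. It enumerates all words, however, so its time is superpolynomial in the number of digits. Interpolation of transfer operators [2] converges exponentially in the degree for a fixed strictly contracting system, with constants that depend on the contraction. Our bound is uniform over all models, including those with no contraction.

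**Techniques.** Complex extensions of positive maps underlie the analyticity results of [14, 25]. Our finite-horizon algorithm combines multiplicative rounding, as in [12, 27], with local expansions, as in the fast multipole method [13]. For linear functions, its backward step is the adjoint recursion on unnormalized beliefs of [18], or the beta-vector recursion of [30]. Linear programs over polynomial value functions go back to [26].

**Notations.** Vector inequalities are coordinatewise, and $\mathbf 1$ is the all-ones vector. For $x\in[2^e,2^{e+1})$, let $\lfloor x\rfloor_b$ be $x$ rounded down to a multiple of $2^{e+1-b}$, and let $\lfloor0\rfloor_b=0$. This rounding is monotone and satisfies

$$\lfloor x\rfloor_b\le x\le(1+2^{1-b})\lfloor x\rfloor_b. \tag{1}$$

We apply it to vectors coordinatewise and call its outputs *$b$-digit vectors*. Constants may depend on the fixed function $f$.

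## 3 Problem Formulation

**The HMM model.** An HMM $\mathcal P$ has an initial law $\mu$, transition kernels $\mathbb T_h$, and emission kernels $\mathbb O_h$ over an alphabet $\mathscr O$. Put $\mathsf U_{h,o}(x',x)=\mathbb T_h(x'|x)\,\mathbb O_h(o|x)$. The probability of a word $w=o_1\cdots o_n$ is

$$P(w)=\mathbf 1^\top\mathsf U_{n,o_n}\cdots\mathsf U_{1,o_1}\mu .$$

A second model $\mathcal Q$ has initial law $\nu$, matrices $\mathsf W_{h,o}$ and word law $Q$. Each has at most $S$ states. A mixture of $S$ product distributions is the case of identity transitions.

The input lists every probability at every step as a fraction of binary integers, and $N$ is its total length. Hence $S\le N$ and $|\mathscr O|^n\le2^N$. The product $\mathsf q$ of all input denominators is at most $2^N$.

**Divergences.** Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. Define

$$D_f(P\|Q)=\sum_wF(P(w),Q(w)),\qquad F(p,q)=qf(p/q).$$

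On the boundary, $F(0,q)=qf(0^+)$, $F(p,0)=pf'(\infty)$ and $F(0,0)=0$.

**Definition 3.1** (Analytic divergence). We call $D_f$ analytic if $f''(1)>0$ and:

1. $f$ extends holomorphically to $\operatorname{Re}z>0$, with $|f(z)|\le C(|z|^C+|z|^{-C})$ for some constant $C$;
2. at rational $t>0$, the coefficient $f^{(j)}(t)/j!$ can be computed within $2^{-m}$ in time polynomial in $j$, $m$ and the length of $t$;
3. each of $f(0^+)$ and $f'(\infty)$ is either $+\infty$ or computable within $2^{-m}$ in time polynomial in $m$.

Examples are KL in both directions, squared Hellinger, $\chi^2$, Jensen–Shannon, Le Cam, and the $\alpha$-divergences of rational order.

**Rates.** For rates, both models are time-homogeneous, and the input lists one step. We assume that $\mathcal P$ is stationary, meaning $\mathbb T\mu=\mu$. It may be reducible or periodic. Define

$$a_n=-\sum_{|w|=n}P(w)\ln Q(w),\qquad \mathsf h(\mathcal P,\mathcal Q)=\lim_{n\to\infty}a_n/n .$$

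The entropy rate is $\mathsf h(\mathcal P)=\mathsf h(\mathcal P,\mathcal P)$, and the KL rate is $\mathsf h(\mathcal P,\mathcal Q)-\mathsf h(\mathcal P)$. We call $\mathcal Q$ *positive* if its initial and transition probabilities are all positive. They may be exponentially small in $N$.

## 4 Value Functions and Their Bellman Equations

**Finite horizon.** Stack the models by setting $\mathsf A_{h,o}=\operatorname{diag}(\mathsf U_{h,o},\mathsf W_{h,o})$. The unnormalized belief evolves linearly:

$$\sigma_\emptyset=(\mu,\nu),\qquad \sigma_{wo}=\mathsf A_{|w|+1,o}\,\sigma_w .$$

Let $\Pi$ sum each of the two blocks, so that $\Pi\sigma_w=(P(w),Q(w))$. Then $D_f(P\|Q)=\mathsf V_0(\sigma_\emptyset)$, where

$$\mathsf V_n(z)=F(\Pi z),\qquad \mathsf V_{h-1}(z)=\sum_o\mathsf V_h(\mathsf A_{h,o}z). \tag{2}$$

A hidden path uses each input entry at most once. Every coordinate of $\sigma_w$ is therefore a multiple of $1/\mathsf q$ and lies in $\{0\}\cup[2^{-N},1]$.

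**Infinite horizon.** Let $\mathcal Q$ be positive, with $d\le S$ states. Delete the states of $\mathcal P$ outside the support of $\mu$, and the symbols that $\mathcal P$ never emits. If some remaining symbol is emitted by no state of $\mathcal Q$, the rate is infinite. Assume from now on that this does not happen.

For $\tau>0$, the normalization of $\mathsf W_o\tau$ is a convex combination of the transition laws of $\mathcal Q$. Hence

$$\mathsf W_o\tau/\mathbf 1^\top\mathsf W_o\tau\in[2^{-N},1]^d. \tag{3}$$

Write $\mathsf U_w=\mathsf U_{o_t}\cdots\mathsf U_{o_1}$, and likewise for $\mathsf W_w$. For a state $x$ of $\mathcal P$ and a discount $\gamma\in(0,1)$, define

$$c(x,z)=\sum_o\mathbb O(o|x)\big[\ln(\mathbf 1^\top z)-\ln(\mathbf 1^\top\mathsf W_oz)\big],$$

$$\mathsf V(x,z)=\sum_{t\ge0}\gamma^t\sum_{|w|=t}\sum_{x'}\mathsf U_w(x',x)\,c(x',\mathsf W_wz). \tag{4}$$

Lemma 7.4 proves convergence at the points we use. Both functions are unchanged when $z$ is multiplied by a positive scalar, and

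$$\mathsf V(x,z)=c(x,z)+\gamma\sum_{o,x'}\mathsf U_o(x',x)\,\mathsf V(x',\mathsf W_oz). \tag{5}$$

**Lemma 4.1** (Discounting). *The rate $\mathsf h=\mathsf h(\mathcal P,\mathcal Q)$ exists, and*

$$\Big|(1-\gamma)\sum_x\mu(x)\mathsf V(x,\nu)-\mathsf h\Big|\le(1-\gamma)N .$$

*Proof.* The ratio $Q(ww')/Q(w)$ is the probability of $w'$ when $\mathcal Q$ starts from the normalization of $\mathsf W_w\nu$. By (3), both this vector and $\nu$ lie in $[2^{-N},1]^d$. Thus

$$|\ln Q(ww')-\ln Q(w)-\ln Q(w')|\le N.$$

Stationarity of $\mathcal P$ gives $|a_{n+k}-a_n-a_k|\le N$. The sequence $a_n+N$ is therefore subadditive, and $a_n-N$ is superadditive. By Fekete's lemma, the limit exists and $|a_n-n\mathsf h|\le N$.

Averaged over $x\sim\mu$ at $z=\nu$, the $t$-th term of (4) equals $\gamma^t(a_{t+1}-a_t)$. Since $a_0=0$,

$$(1-\gamma)\sum_x\mu(x)\mathsf V(x,\nu)=(1-\gamma)^2\sum_{t\ge0}\gamma^ta_{t+1}.$$

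The claim follows from $(1-\gamma)^2\sum_{t\ge0}\gamma^t(t+1)=1$. ∎

## 5 Algorithm Design

Both algorithms use rounded beliefs $\rho$ as labels and attach to each label a *value polynomial* $\beta$ of total degree at most $D$. The label only selects a polynomial. The argument of that polynomial is never rounded.

**Divergences.** For a terminal label $\rho$ with $\Pi\rho>0$, take the degree-$D$ Taylor polynomial of $F$ at $\Pi\rho$. If $\Pi\rho$ has a zero coordinate, take the corresponding linear boundary formula for $F$. Let $\widehat F_\rho$ be a version with dyadic coefficients that differs from it by at most $2^{-D}$ on $[0,1]^2$.

> **Algorithm 1: Value Polynomial Iteration**
>
> 1. Set $b=\lceil\log_2(n+1)\rceil+4$ and $D=m+(C_f+1)N+1$, with $C_f$ from Lemma 7.3.
> 2. *Belief propagation.* Set $\mathcal L_0=\{\lfloor\sigma_\emptyset\rfloor_b\}$. For $h=1,\dots,n$, set
> $$\mathcal L_h=\{\lfloor\mathsf A_{h,o}\rho\rfloor_b:\rho\in\mathcal L_{h-1},\ o\in\mathscr O\}.$$
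> 3. If $F(\Pi\rho)=\infty$ for some $\rho\in\mathcal L_n$, return $\infty$. Otherwise set $\beta_{n,\rho}(z)=\widehat F_\rho(\Pi z)$.
> 4. *Value iteration.* For $h=n,\dots,1$ and $\rho\in\mathcal L_{h-1}$, compute exactly
> $$\beta_{h-1,\rho}(z)=\sum_o\beta_{h,\lfloor\mathsf A_{h,o}\rho\rfloor_b}(\mathsf A_{h,o}z).$$
> 5. Return $\beta_{0,\lfloor\sigma_\emptyset\rfloor_b}(\sigma_\emptyset)$.

**Rates.** Lemma 4.1 calls for an effective horizon of order $N2^m$. Over so many steps, a recursively rounded label could drift far from the true belief. We therefore allow the label to be refreshed at every step, and impose (5) for every possible refresh.

Let $\mathcal L$ be the set of 6-digit vectors in $[2^{-N},1]^d$. For $\rho\in\mathcal L$, let $\mathcal N(\rho)$ be the set of 6-digit vectors $\xi$ with $\rho\le\xi\le\frac98\rho$. Put

$$\mathsf W^\xi_o=\mathsf W_o/(\mathbf 1^\top\mathsf W_o\xi),\qquad \xi^o=\lfloor\mathsf W_o^\xi\xi\rfloor_6 .$$

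By (3), $\xi^o\in\mathcal L$. Let $\widehat c_{x,\rho}$ be the degree-$D$ Taylor polynomial of $c(x,\cdot)$ at $\rho$, with the term $c(x,\rho)$ replaced by a rational within $2^{-D}$. Its other Taylor coefficients are already rational. Define the residual polynomial

$$R_{x,\rho,\xi}(z)=\widehat c_{x,\rho}(z)+\gamma\sum_{o,x'}\mathsf U_o(x',x)\,\beta_{x',\xi^o}(\mathsf W_o^\xi z)-\beta_{x,\rho}(z). \tag{6}$$

> **Algorithm 2: Value Polynomial Program**
>
> 1. Set $\gamma=1-2^{-m-1}/N$ and $M=4N/(1-\gamma)$. Let $D$ be the least positive integer with $8M(D+1)^S2^{-D}\le2^{-m-1}$. Set $\varepsilon=4M2^{-D}$.
> 2. Treat the coefficients of all $\beta_{x,\rho}$, for states $x$ of $\mathcal P$ and $\rho\in\mathcal L$, as unknowns.
> 3. For all $x$, $\rho\in\mathcal L$ and $\xi\in\mathcal N(\rho)$, substitute $z_i=\xi_i(1+y_i/32)$ in (6). Require every coefficient of the resulting polynomial in $y$ to lie in $[-\varepsilon,\varepsilon]$.
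> 4. Find any solution of these linear inequalities.
> 5. Return $(1-\gamma)\sum_x\mu(x)\,\beta_{x,\lfloor\nu\rfloor_6}(\nu)$.

## 6 Main Results

Running times count bit operations. Section 8 proves the upper bounds, and the appendices prove the lower bounds.

**Theorem 6.1** (Divergences). *Fix an analytic divergence $D_f$. Given two HMMs with at most $S$ states, a deterministic algorithm running in time $(N+m)^{O(S)}$ decides whether $D_f(P\|Q)$ is infinite. If it is finite, the algorithm returns $\widehat D$ with*

$$|\widehat D-D_f(P\|Q)|\le2^{-m}\min\{1,D_f(P\|Q)\}.$$

**Theorem 6.2** (Rates). *The entropy rate of every stationary HMM with at most $S$ states can be computed within $2^{-m}$ in deterministic time $(N+m)^{O(S)}$. The same holds for its KL rate against any positive HMM with at most $S$ states, including detection of an infinite rate.*

**Theorem 6.3** (Dependence on the number of states). *Assume ETH. There is $c>0$ such that, for every sufficiently large fixed $S$:*

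1. *no analytic divergence can be approximated within a factor $2^{\sqrt N}$ in time $O(N^{cS})$, even between full-support mixtures of at most $S$ product distributions over bits;*
2. *the entropy rate of stationary HMMs with at most $S$ states cannot be computed within $2^{-m}$ in time $O((N+m)^{cS})$.*

*Both problems are NP-hard when $S$ is unbounded and $m$ is given in unary. Under randomized ETH, the lower bounds also hold for randomized algorithms.*

Say that $f$ has a *break* at $t_0>0$ if, for some $j\ge1$ and $r>0$, it is $C^{j+1}$ on each of $[t_0-r,t_0]$ and $[t_0,t_0+r]$, and its one-sided $j$-th derivatives at $t_0$ differ.

**Theorem 6.4** (Dependence on precision). *Suppose $f$ has a break at a rational point and can be evaluated at positive rationals within $2^{-m}$ in polynomial time. Then computing $D_f$ within $2^{-m}$, with $m$ in unary, is #P-hard under Turing reductions, even for mixtures of two product distributions.*

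*Remark 6.5.* Sampling estimates a finite KL divergence to additive error $\epsilon$ in time polynomial in $N$ and $1/\epsilon$, for any $S$. The cost $N^{\Theta(S)}$ arises from asking for relative error or many digits.

## 7 Relative Polydiscs and Value Polynomials

### 7.1 Nonnegative Matrices Preserve Relative Polydiscs

For a positive vector $\rho$ and $r>0$, define

$$\mathcal B(\rho,r)=\{z\text{ complex}:|z_i-\rho_i|\le r\rho_i\text{ for all }i\}.$$

**Lemma 7.1** (Invariance).

1. *If $A$ is a nonnegative matrix and $A\rho>0$, then $A\mathcal B(\rho,r)\subseteq\mathcal B(A\rho,r)$.*
2. *If $\rho\le\xi\le(1+r)\rho$, then $\mathcal B(\xi,r')\subseteq\mathcal B(\rho,(1+r)(1+r')-1)$.*

*Proof.* For the first claim, $|(Az-A\rho)_i|\le\sum_jA_{ij}r\rho_j=r(A\rho)_i$. For the second, $|z_i-\rho_i|\le r'\xi_i+r\rho_i\le(r'(1+r)+r)\rho_i$. ∎

**Lemma 7.2** (Taylor error). *Let $g$ be holomorphic and bounded by $M$ on the interior of $\mathcal B(\rho,1/2)$. Its degree-$D$ Taylor polynomial at $\rho$ has error at most $M2^{-D}$ on $\mathcal B(\rho,1/4)$.*

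*Proof.* Fix $z\in\mathcal B(\rho,1/4)$. The function $\zeta\mapsto g(\rho+\zeta(z-\rho))$ is holomorphic and bounded by $M$ for $|\zeta|<2$. Its $j$-th coefficient is the degree-$j$ Taylor term of $g$ evaluated at $z$. Cauchy's estimate bounds this coefficient by $M2^{-j}$. Sum over $j>D$. ∎

### 7.2 Bounds on the Value Functions

**Lemma 7.3** (Terminal value). *There is an integer $C_f\ge1$ such that, for every $\rho\in[2^{-N-1},1]^2$, the function $F$ is holomorphic and bounded by $2^{C_fN}$ on $\mathcal B(\rho,1/2)$.*

*Proof.* On this set, $p$ and $q$ have arguments in $[-\pi/6,\pi/6]$, so $\operatorname{Re}(p/q)>0$. Also $|q|\le3/2$, and both $|p/q|$ and $|q/p|$ are at most $3\cdot2^{N+1}$. Apply Definition 3.1. ∎

Let $\mathcal K$ be the set of positive multiples of vectors in $[2^{-N},1]^d$. By (3), every $\mathsf W_o$ maps $\mathcal K$ into itself.

**Lemma 7.4** (Discounted value). *For $\rho\in\mathcal K$, the functions $c(x,\cdot)$ and $\mathsf V(x,\cdot)$ are holomorphic on the interior of $\mathcal B(\rho,1/2)$. There they satisfy $|c|\le4N$ and $|\mathsf V|\le4N/(1-\gamma)$.*

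*Proof.* We use principal logarithms. Some state of $\mathcal Q$ emits $o$ with probability at least $2^{-N}$, so

$$2^{-3N}\le\frac{2^{-2N}}{S}\le\frac{\mathbf 1^\top\mathsf W_o\rho}{\mathbf 1^\top\rho}\le1 .$$

By Lemma 7.1, replacing $\rho$ by $z\in\mathcal B(\rho,1/2)$ multiplies each of $\mathbf 1^\top\mathsf W_o\rho$ and $\mathbf 1^\top\rho$ by a number $1+\zeta$ with $|\zeta|\le1/2$. Since $|\ln(1+\zeta)|\le\ln2$, we get $|c(x,z)|\le(3N+2)\ln2\le4N$.

For every word $w$, we have $\mathsf W_w\rho\in\mathcal K$ and $\mathsf W_wz\in\mathcal B(\mathsf W_w\rho,1/2)$. Thus each $c(x',\mathsf W_wz)$ is holomorphic in $z$ and obeys the same bound. For each $t$, the weights $\mathsf U_w(x',x)$ in (4) are nonnegative and sum to one. The series therefore converges uniformly, with the stated bound. ∎

The radius $1/2$ depends neither on the model nor on $\gamma$. The bound on $\mathsf V$ is exponential in $m$, but by Lemma 7.2 only its logarithm enters the required degree.

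## 8 Error Analysis

### 8.1 From Labels to Divergences

We prove Theorem 6.1.

**Additive error.** Give each word a label by $\rho_\emptyset=\lfloor\sigma_\emptyset\rfloor_b$ and $\rho_{wo}=\lfloor\mathsf A_{|w|+1,o}\rho_w\rfloor_b$. By (1) and induction,

$$\rho_w\le\sigma_w\le(1+2^{1-b})^{|w|+1}\rho_w\le\tfrac54\rho_w, \tag{7}$$

where we used $2^{1-b}\le1/(8(n+1))$. In particular, $\rho_w$ and $\sigma_w$ have the same support, so Algorithm 1 detects infinite divergence correctly.

Otherwise, unrolling step 4 shows that the output is exactly

$$\sum_{|w|=n}\widehat F_{\rho_w}(P(w),Q(w)).$$

If $\Pi\rho_w>0$, then (7) gives $\Pi\rho_w\in[2^{-N-1},1]^2$ and $(P(w),Q(w))\in\mathcal B(\Pi\rho_w,1/4)$. By Lemmas 7.2 and 7.3, the summand differs from $F(P(w),Q(w))$ by at most $(2^{C_fN}+1)2^{-D}$. A boundary summand has error at most $2^{-D}$. There are at most $2^N$ words, so the total error is at most $2^{-m}$.

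**Running time.** By (7), each label coordinate is zero or a $b$-digit number in $[2^{-N-1},1]$. There are $O(N^2)$ such numbers, so $|\mathcal L_h|=N^{O(S)}$.

The coefficients of a Taylor polynomial of $F$ are linear combinations of the first $D+1$ Taylor coefficients of $f$. The multipliers are rationals of polynomial length, found by truncated power-series arithmetic. Hence each $\widehat F_\rho$ is computable in polynomial time.

A value polynomial has at most $(D+1)^{2S}$ coefficients. A linear substitution takes $(D+1)^{O(S)}$ arithmetic operations, since the image of each monomial is the image of a smaller one times a linear form.

Finally, $\beta_{h,\rho}$ is a sum of at most $2^N$ terminal polynomials, each composed with a product of matrices from distinct steps. The entries of these products are multiples of $1/\mathsf q$ in $[0,1]$. All coefficients therefore have magnitude at most $2^{\operatorname{poly}(N+m)}$ and a common denominator $\mathsf q^D2^{\operatorname{poly}(N+m)}$. The total time is $(N+m)^{O(S)}$.

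**Relative error.** Subtracting $f'(1)(t-1)$ from $f$ does not change $D_f$. After this subtraction, convexity and $f''(1)>0$ give

$$f(t)\ge c_f\min\{(t-1)^2,|t-1|\}$$

for some rational $c_f>0$. Hence $F(p,q)\ge c_f(p-q)^2$ on $[0,1]^2$.

If $P\ne Q$, some word has $|P(w)-Q(w)|\ge2^{-N}$, so $D_f\ge c_f4^{-N}$. Run Algorithm 1 with $m+2N+O(1)$ digits, and return zero if the result is below $c_f4^{-N}/2$. This proves Theorem 6.1. ∎

### 8.2 The Linear Program Is Feasible

**Lemma 8.1** (Feasibility). *The constraints of Algorithm 2 hold when $\beta_{x,\rho}$ is the degree-$D$ Taylor polynomial of $\mathsf V(x,\cdot)$ at $\rho$.*

*Proof.* Fix $\xi\in\mathcal N(\rho)$ and $z\in\mathcal B(\xi,1/32)$. Since $\frac98\cdot\frac{33}{32}<\frac54$ and $(\frac{33}{32})^2<\frac54$, Lemma 7.1 and (1) give

$$z\in\mathcal B(\rho,1/4),\qquad \mathsf W_o^\xi z\in\mathcal B(\xi^o,1/4).$$

By scale invariance, (5) remains true with $\mathsf W^\xi_o$ in place of $\mathsf W_o$. Compare this identity with (6). By Lemmas 7.2 and 7.4, each value polynomial has error at most $M2^{-D}$, and

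$$|\widehat c_{x,\rho}-c(x,\cdot)|\le(4N+1)2^{-D}\le2M2^{-D}\quad\text{on }\mathcal B(\rho,1/4). \tag{8}$$

The weights $\mathsf U_o(x',x)$ sum to one, so $|R_{x,\rho,\xi}(z)|\le4M2^{-D}=\varepsilon$. In the variables $y$, this bound holds on the complex unit polydisc. Cauchy's estimate then bounds every coefficient by $\varepsilon$. ∎

### 8.3 Every Feasible Solution Is Accurate

**Lemma 8.2** (Soundness). *For any feasible solution, the output of Algorithm 2 is within $2(D+1)^S\varepsilon$ of $(1-\gamma)\sum_x\mu(x)\mathsf V(x,\nu)$.*

*Proof.* Draw a trajectory $X_1,O_1,X_2,\dots$ from $\mathcal P$. Set $z_1=\nu$, $\rho_1=\lfloor\nu\rfloor_6$, and

$$\xi_t=\lfloor z_t\rfloor_6,\qquad z_{t+1}=\mathsf W^{\xi_t}_{O_t}z_t,\qquad \rho_{t+1}=\xi_t^{O_t}.$$

Then $\rho_t\in\mathcal L$, and $z_t$ is a positive multiple of $\mathsf W_{O_1\cdots O_{t-1}}\nu$.

We claim that $\rho_t\le z_t\le\frac98\rho_t$ for all $t$. This holds for $t=1$ by (1). If it holds at $t$, monotonicity of rounding gives $\xi_t\in\mathcal N(\rho_t)$, and (1) gives $\xi_t\le z_t\le\frac{33}{32}\xi_t$. Applying the nonnegative matrix $\mathsf W^{\xi_t}_{O_t}$ and using (1) again yields

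$$\rho_{t+1}\le z_{t+1}\le(\tfrac{33}{32})^2\rho_{t+1}\le\tfrac98\rho_{t+1}.$$

Thus the constraints for $(X_t,\rho_t,\xi_t)$ are present in the program, and $z_t$ corresponds to a point $y\in[0,1]^d$. The residual has at most $(D+1)^S$ coefficients, so its absolute value at $z_t$ is at most $(D+1)^S\varepsilon$.

Put $Y_t=\beta_{X_t,\rho_t}(z_t)$. Given the trajectory up to $X_t$, the pair $(O_t,X_{t+1})$ equals $(o,x')$ with probability $\mathsf U_o(x',X_t)$. Equations (6) and (8) therefore give

$$\big|\mathbb E\,c(X_t,z_t)+\gamma\,\mathbb EY_{t+1}-\mathbb EY_t\big|\le2(D+1)^S\varepsilon .$$

Multiply by $(1-\gamma)\gamma^{t-1}$ and sum over $t\ge1$. The $Y_t$ are uniformly bounded, being values of finitely many polynomials on a compact set, so their terms telescope to $-(1-\gamma)\mathbb EY_1$. This is minus the output. By (4) and scale invariance, the cost terms sum to $(1-\gamma)\sum_x\mu(x)\mathsf V(x,\nu)$. ∎

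### 8.4 Removing Positivity

We now prove Theorem 6.2. For positive $\mathcal Q$, Lemmas 4.1, 8.1 and 8.2 show that Algorithm 2 computes $\mathsf h(\mathcal P,\mathcal Q)$ with error at most

$$\underbrace{(1-\gamma)N}_{\text{Discounting}}+\underbrace{8M(D+1)^S2^{-D}}_{\text{Polynomial approximation}}\le2^{-m}.$$

Since $S\le N$ and $M=8N^22^m$, we have $D=O((N+m)^2)$. Also $|\mathcal L|\le(32N+1)^S$ and $|\mathcal N(\rho)|\le9^S$. The program thus has $(N+m)^{O(S)}$ variables and constraints, with rational entries of polynomial length. A feasible rational linear system can be solved in time polynomial in its length [20], which gives the time bound.

Now let $\mathcal P$ be any stationary HMM. Form $\mathcal P_\delta$ by mixing its initial law and each transition law with the uniform law, giving the latter weight $\delta$. Keep its emissions. This model is positive.

Comparing hidden paths term by term gives $P_\delta(w)\ge(1-\delta)^{|w|}P(w)$. Cross-entropy is at least entropy, so

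$$\mathsf h(\mathcal P)\le\mathsf h(\mathcal P,\mathcal P_\delta)\le\mathsf h(\mathcal P)+\ln\frac1{1-\delta}.$$

Take $\delta=2^{-m-2}$ and run Algorithm 2 on $(\mathcal P,\mathcal P_\delta)$ with $m+1$ digits. The new input has length $\operatorname{poly}(N+m)$, and the total error is at most $2^{-m}$. The KL rate follows by computing both of its terms with one extra digit. ∎

**Discussion.** The filter of $\mathcal P_\delta$ may need order $2^m$ steps to forget its start. Smoothing therefore does not make a contraction-based bound polynomial. It is harmless here because Algorithm 2 depends on $\delta$ only through $\log(1/\delta)$.

Theorems 6.1 and 6.3 also show that, for analytic divergences, accuracy has little effect on the exponent. Both an approximation within a factor $2^{\sqrt N}$ and one with relative error $2^{-N}$ cost $N^{\Theta(S)}$ under ETH. TV behaves differently. For product distributions it has a polynomial-time approximation scheme [12], yet its exact value is #P-hard [3].

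## 9 Conclusion and Future Work

Under ETH, computing analytic divergences and entropy rates of $S$-state HMMs to $m$ digits takes time $(N+m)^{\Theta(S)}$. Neither upper bound needs mixing, observability or positive probabilities.

The constant in the exponent remains open, and we have not tried to make the algorithms practical. Our result for KL *rates* requires the second model to be positive. Theorems 6.1 and 6.4 also leave unclassified those functions $f$ that are smooth but not analytic.

## Appendix A: Lower Bounds in the Number of States

We prove Theorem 6.3. Let $\ell$ be the number of variables plus clauses of a 3-CNF formula. By the sparsification lemma [16], ETH implies that, for some $c_0>0$, satisfiability cannot be decided in time $O(2^{c_0\ell})$. We may assume that $\ell$ is large.

### A.1 From Formulas to a Few Linear Equations

The first step is the standard reduction to subset sum, with its digits split into $k$ groups.

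**Lemma A.1.** *Given a formula and $1\le k\le\ell$, one can construct in polynomial time integer affine forms $E_1,\dots,E_k$ on $\{0,1\}^n$ such that:*

- *$n\le3\ell$ and $k$ divides $n$;*
- *the absolute values of the coefficients of each form, including the constant, sum to at most $\Delta=4^{\lceil\ell/k\rceil+1}$;*
- *the forms have a common zero exactly when the formula is satisfiable.*

*Proof.* Give each clause two new bits $y,y'$ and the form

$$e=(\text{number of true literals})+y+y'-3 .$$

The new bits can make $e$ vanish exactly when the clause is satisfied. Always $|e|\le3$, and the absolute coefficients of $e$ sum to at most $8$.

Split the clauses into $k$ groups of size at most $\lceil\ell/k\rceil$. Combine the forms $e_0,e_1,\dots$ of a group into $\sum_i4^ie_i$. Repeated reduction modulo $4$ shows that this vanishes only if every $e_i$ does. Its absolute coefficients sum to at most $\Delta$. Finally, add fewer than $k$ unused bits so that $k$ divides $n$. ∎

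### A.2 Divergences Between Mixtures

For an analytic divergence, set $\psi(y)=y\,[f(1+1/y)+f(1-1/y)]$. Smoothness, convexity and $f''(1)>0$ give constants $c_1,c_2>0$ with

$$c_1/y\le\psi(y)\le c_2/y\qquad(y\ge2). \tag{9}$$

Let $\lambda=2^\Lambda$. For $w\in\{0,1\}^n$ and $z\in\{0,1\}$, define

$$G(w)=2+\sum_{j=1}^k\big(\lambda^{E_j(w)}+\lambda^{-E_j(w)}\big),\qquad Z=2\sum_wG(w),$$

$$Q(w,z)=\frac{G(w)}Z,\qquad P(w,z)=\frac{G(w)+(-1)^z}Z .$$

Each of the functions $\lambda^{\pm E_j(w)}$, $2$ and $2+(-1)^z$ is positive and factorizes over the coordinates. Hence $P$ and $Q$ are full-support mixtures of $2k+1$ product distributions. Product formulas give their parameters and $Z$ exactly. The input length is at most $N_0\Lambda$, for an explicit $N_0=\operatorname{poly}(\ell)\Delta\ge\ell$.

Summing over $z$ gives $Z\,D_f(P\|Q)=\sum_w\psi(G(w))$. At a common zero of the forms, $G(w)=2k+2$, and elsewhere $G(w)\ge\lambda$. By (9),

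$$Z\,D_f\ge\frac{c_1}{2k+2}\ \ \text{if satisfiable},\qquad Z\,D_f\le\frac{c_22^n}{\lambda}\ \ \text{otherwise}.$$

Choose $\Lambda=100N_0$, so that $\sqrt N\le10N_0$. The ratio of the two bounds is at least $(c_1/c_2)2^{95N_0}>2^{2\sqrt N}$. An approximation within a factor $2^{\sqrt N}$ therefore decides satisfiability.

### A.3 Entropy Rates

A stationary model with few states cannot keep track of the position in $w$, so we put the position into the alphabet.

**Words and constraints.** Split the $n$ bits into $k$ equal parts. A letter is a pair $(i,u)$, where $u$ assigns the bits of part $i$. There are $q=k2^{n/k}$ letters. Let $E_j(i,u)$ be the contribution of this assignment to $E_j$, with the constant term included in part $1$. Then $|E_j(i,u)|\le\Delta$.

Extend any function $a$ on letters additively to words. Consider $3k$ constraints of the form $a(w)\ge t_a$, all with $a\ge0$:

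- for each part $i$, $a$ is the indicator of that part and $t_a=1$;
- for each $j$ and each sign, $a=\Delta\pm E_j$ and $t_a=k\Delta$.

A word of length at most $k$ meets the first family only if it has exactly one letter from each part. It then meets the second family exactly when every $E_j$ vanishes. So a feasible word of length at most $k$ exists if and only if the formula is satisfiable.

Set $\lambda=8(3k+2)q^{k+1}$. For nonempty words $w$ and $s,z\in\{0,1\}$, define

$$G(w)=2+\sum_a\lambda^{(k+1)(t_a-a(w))},\qquad B_s(w,z)=\frac{\lambda^{-|w|}\big(G(w)+s(-1)^z\big)}Z,$$

where the normalizer $Z$ does not depend on $s$. Feasible words have $G(w)\le3k+2$, and all other words have $G(w)\ge\lambda^{k+1}$.

**The HMMs.** Treat the constant term of $G$ as one more index $a$, with $a\equiv0$ and $\kappa_a=2$. For the constraints, put $\kappa_a=\lambda^{(k+1)t_a}$. Let

$$e_a(o)=\lambda^{-1-(k+1)a(o)},\qquad r_a=\sum_oe_a(o)\le q/\lambda\le\tfrac12 .$$

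The model $\mathcal P_s$ has one running state for each index $a$ and two terminal states, so $3k+3$ states in all.

- Running state $a$ emits the letter $o$ with probability $e_a(o)/r_a$. It stays with probability $r_a$ and otherwise moves to a terminal state $z$.
- The terminal state is uniform, except that from the constant index it is $z$ with probability $(2+s(-1)^z)/4$.
- Terminal state $z$ emits a special symbol $\#_z$. It moves to running state $a$ with probability proportional to $\kappa_ar_a/(1-r_a)$.

Multiplying these probabilities shows that successive blocks $w\#_z$ are independent with law $B_s$, and that $Z=2\sum_a\kappa_ar_a/(1-r_a)$. The hidden chain is irreducible. We start it from its stationary law, found by linear algebra. The mean block length $\bar L\in[2,3]$ is an explicit rational and does not depend on $s$.

**The gap.** By Abramov's formula [1], a stationary concatenation of independent delimited blocks has entropy rate equal to the block entropy divided by the mean block length. The laws $B_0$ and $B_1$ have the same $w$-marginal, and $B_0(w,z)$ does not depend on $z$. Their entropies therefore differ by $\mathrm{KL}(B_1\|B_0)$, and

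$$\Gamma:=Z\bar L\,\big(\mathsf h(\mathcal P_0)-\mathsf h(\mathcal P_1)\big)=\sum_w\lambda^{-|w|}\psi(G(w)).$$

Here $\psi$ corresponds to $f(t)=t\ln t$, for which (9) holds with $c_1=1$ and $c_2=2$.

If the formula is satisfiable, then $\Gamma\ge\lambda^{-k}/(3k+2)$. Otherwise, words of length at most $k$ contribute at most $2\lambda^{-k-1}$ in total, and longer words contribute at most $2(q/\lambda)^{k+1}$. In that case

$$\Gamma\le4(q/\lambda)^{k+1}=\frac{\lambda^{-k}}{2(3k+2)} .$$

Since $Z\lambda^k\le2^{\operatorname{poly}(\ell)\Delta}$, computing both rates to $m=\operatorname{poly}(\ell)\Delta$ digits decides satisfiability.

### A.4 Completing the Proof

Both reductions use at most $3k+3$ states. Their running time, input length and precision are at most $\operatorname{poly}(\ell)\,2^{C\ell/k}$ for an absolute constant $C$. Taking $k=\ell$ proves NP-hardness.

For large fixed $S$, take $k=\lfloor S/3\rfloor-1\ge S/4$. An algorithm with exponent $cS$ would decide satisfiability in time

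$$\ell^{O(S)}\big(2^{4C\ell/S}+2^{4Cc\ell}\big).$$

This contradicts ETH when $c<c_0/(4C)$ and $S>4C/c_0$. The reductions are deterministic, so the same argument applies to bounded-error algorithms under randomized ETH. ∎

## Appendix B: Divergences with a Break

We prove Theorem 6.4 by reduction from counting perfect matchings, which is #P-hard [29]. Let $t_0$, $j$ and $r$ describe the break, and let $J\ne0$ be the jump of $f^{(j)}$ at $t_0$.

Take a graph with $n$ edges and no isolated vertex. Give its vertices distinct, polynomially bounded primes $p_v>Cn$, for a large constant $C$. For an edge set $w\in\{0,1\}^n$, put

$$L(w)=\prod_v\Big(\frac{p_v}{p_v-1}\Big)^{\deg_w(v)-1}.$$

This function factorizes over the edges and satisfies $|\ln L(w)|\le2/C$. It equals $1$ exactly when $w$ is a perfect matching, because the largest prime $p_v$ with a nonzero exponent cannot cancel. Otherwise $|L(w)-1|\ge2^{-\operatorname{poly}(n)}$, since $L(w)$ is a rational of polynomial length.

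For rational $s$ near $t_0$, define laws on $\{0,1\}^{n+1}$ by

$$Q(1,w)=\alpha2^{-n},\qquad P_s(1,w)=\alpha2^{-n}sL(w),$$

with the remaining mass on the all-zero word. A small rational constant $\alpha$ makes both remaining masses at least $1/2$. Each law is a mixture of two product distributions. The contribution of the all-zero word to $D_f(P_s\|Q)$ can be computed directly. An oracle for the divergence therefore evaluates

$$\phi(s)=\sum_wf(sL(w))$$

to any polynomial number of digits.

Choose $C$ large and $\delta=2^{-\operatorname{poly}(n)}$ small. Then all points $(t_0+i\delta)L(w)$ with $|i|\le j$ lie in $[t_0-r,t_0+r]$. For each $w$ that is not a perfect matching, they also lie on a single side of $t_0$.

Consider the $j$-th forward difference of $\phi$ at $t_0$ minus its $j$-th backward difference, both with step $\delta$, divided by $\delta^j$. By Taylor's theorem, each perfect matching contributes $J+O(\delta)$, and every other edge set contributes $O(\delta)$. The total is

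$$J\cdot\#\{\text{perfect matchings}\}+O(2^n\delta).$$

The same differences applied to $f$ give $J$ within $O(\delta)$. With $\delta$ a sufficiently small multiple of $2^{-n}$, dividing and rounding recovers the number of perfect matchings from $2j+1$ oracle calls. ∎
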